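# Sharp Minimax Confidence Regions for the Anisotropy of Differentiable Gaussian Random Fields with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric anisotropy of a differentiable Gaussian random field in the plane can be estimated from its gradient at $N$ sites. Petrakis and Hristopulos derived a confidence region for the aspect ratio and orientation by neglecting the correlations between the gradients, and proposed it as conservative. We ask whether a region of that size can really be valid for all covariance functions. If it is centered at the sample gradient tensor, its worst-case coverage is zero. Nevertheless, we prove that its size is asymptotically minimax, with the exact constant. A two-stage sampling scheme, confined to an arbitrarily small domain, gives the region its nominal asymptotic coverage uniformly over all differentiable fields with bounded aspect ratio. No sequential scheme, even in an unbounded domain, allows a smaller radius. We also give a simple estimator based on three fixed transects, with an explicit error bound of order $N^{-1/2}$ at every sample size. None of these results assumes ergodicity, decay of correlations, or a spectral density.

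## 1. Introduction

Anisotropy estimates are used to select spatial interpolation models, to characterize materials and tissues, and to detect changes in monitored fields. They are often needed before a covariance model has been chosen. Their error bounds should therefore not depend on such a model.

For a differentiable field, the Covariance Hessian Identity (CHI) shows that the mean gradient tensor determines the anisotropy. This leads to a non-parametric estimator (Chorti and Hristopulos, 2008). Petrakis and Hristopulos (2012) studied its sampling distribution on large domains under short-range correlations. Keeping only the zero-lag terms of the sampling covariance, they obtained a confidence region that does not involve the covariance function. They argued, with numerical support, that this region is conservative.

Other non-parametric methods use the geometry of level sets (Cabaña, 1987; Berzin, 2021). Azaïs, Dalmao and De Castro (2025) calibrate such a method by estimating its variance from subdomains. These limit theorems concern a fixed, weakly dependent field on a growing domain. Further isotropy tests are reviewed by Weller and Hoeting (2016); see also Baumhakel, Hörmann and Neumann (2026). On a bounded domain, Anderes (2010) estimates the anisotropy of Matérn fields from high-order increments. Castruccio (2026) determines which parameters are identifiable there when the spectral density has a power-law expansion.

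To our knowledge, no rate of convergence has been established that is uniform over all covariance functions. It is not evident that one exists. The correlation length may exceed the domain, the spectrum may be singular, and the apparent smoothness may change from one scale to the next. In regression, much smaller classes of correlations already break the usual robust tests (Preinerstorfer and Pötscher, 2016).

The proposal of Petrakis and Hristopulos thus suggests a question about information: *are independent gradients the hardest case for anisotropy estimation?* For the CHI estimator the answer is no. We prove that, for the best choice of sites and estimator, the answer is asymptotically yes. If $A$ is the anisotropy matrix and $d$ is the natural distance between such matrices, then

$$
\lim_{N\to\infty}\ \sup_{\text{schemes}}\ \inf_{\text{covariances}}\ \mathbb P\{N\,d(\hat A,A)^2\le x\}=1-\mathrm e^{-x/2},\qquad x>0, \tag{1}
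$$

on every open sampling domain. The right-hand side is the limit law behind their region.

Section 2 gives the definitions and examines the CHI estimator. Section 3 obtains the uniform rate with a fixed design. Section 4 constructs a scheme that attains (1). Section 5 proves that no scheme does better and derives an isotropy test. Section 6 discusses the scope of the results. Four technical lemmas are proved in the Appendices.

## 2. Preliminaries

Let $\mathcal A$ be the set of positive definite $2\times2$ matrices with determinant one. We consider non-constant, stationary, mean-square differentiable Gaussian fields $X$ on $\mathbb R^2$ with covariance

$$c(\mathbf r)=\varphi(\mathbf r^\top A\mathbf r),\qquad A\in\mathcal A .$$

The eigenvalues of $A$ are $R^{\pm1}$, where $R$ is the aspect ratio, and its eigenvectors give the orientation.

Let $d(A,B)$ be the logarithm of the larger eigenvalue of $A^{-1}B$. This is the Riemannian distance of the hyperbolic plane. It is invariant under area-preserving linear changes of coordinates, and $d(I,A)=|\ln R|$. The tangent vector

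$$\begin{pmatrix}\eta_1&\eta_2\\ \eta_2&-\eta_1\end{pmatrix} \tag{2}$$

at $I$ has length $(\eta_1^2+\eta_2^2)^{1/2}$.

Fix $R_0>1$ and put $\mathcal A(R_0)=\{A: d(I,A)\le\ln R_0\}$. We write $\mathcal C(R_0)$ for the class of **all** covariances as above with $A\in\mathcal A(R_0)$.

The gradient has covariance $H(\mathbf r)=[-\partial_i\partial_jc(\mathbf r)]$. With $\mathbf n_\phi=(\cos\phi,\sin\phi)^\top$, the spectral representation reads

$$
H(\mathbf r)=\int_0^\infty\nu(d\rho)\,\frac1\pi\int_0^{2\pi}A^{1/2}\mathbf n_\phi\mathbf n_\phi^\top A^{1/2}\exp\!\big(\mathrm i\rho\,\mathbf n_\phi^\top A^{1/2}\mathbf r\big)\,d\phi, \tag{3}
$$

where $\nu$ is a finite nonzero measure on $(0,\infty)$. In particular, $Q^*=H(\mathbf 0)$ is a multiple of $A$.

A *scheme of size $N$* in an open set $\mathcal D$ observes $\nabla X$ at no more than $N$ sites of $\mathcal D$ and returns an estimate $\hat A\in\mathcal A$. Each site may depend on the earlier observations and on external randomization.

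The CHI estimator is $\hat Q/\sqrt{\det\hat Q}$, where $\hat Q=N^{-1}\sum_j\nabla X(\mathbf s_j)\nabla X(\mathbf s_j)^\top$. Put $\ell_p=-2\ln(1-p)$. The non-parametric region of Petrakis and Hristopulos (2012, Section 4) is the projection along rays of the ellipsoid $\frac N2\operatorname{tr}[(Q^{*-1}\hat Q-I)^2]\le\ell_p$. Minimizing the left side over scalar multiples of $\hat Q$ puts it in the form

$$
\mathcal R_p(\hat A)=\Big\{B\in\mathcal A:\ N\,\frac{\sinh^2 d(\hat A,B)}{\cosh 2d(\hat A,B)}\le \ell_p\Big\}. \tag{4}
$$

For $N>2\ell_p$ this is a hyperbolic disc, and its radius is asymptotic to $\sqrt{\ell_p/N}$.

**Proposition 1 (Effect of correlations on the CHI estimator).** *Fix any $N$ sites. If $Q^*=I$, then*

$$\mathbb E\big[(\hat Q_{11}-\hat Q_{22})^2+4\hat Q_{12}^2\big]=\frac 8N+\frac2{N^2}\sum_{i\ne j}\big[\operatorname{tr}H(\mathbf s_i-\mathbf s_j)\big]^2 .$$

*If $N>2\ell_p$ and (4) is centered at the CHI estimator, the infimum of its coverage over isotropic covariances is zero.*

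*Proof.* Put $Z_j=\partial_1X(\mathbf s_j)+\mathrm i\,\partial_2X(\mathbf s_j)$. The left side is $\mathbb E|N^{-1}\sum Z_j^2|^2$. Since $\mathbb EZ_j^2=0$ and $\mathbb EZ_i\bar Z_j=\operatorname{tr}H(\mathbf s_i-\mathbf s_j)$, the identity follows from Wick's formula.

Next take $c(\mathbf r)=\xi^2\exp(-\|\mathbf r\|^2/\xi^2)$ and let $\xi\to\infty$. Then $\hat Q$ converges in law to a matrix of rank one. Hence $d(\hat A,I)\to\infty$ in probability, and the fraction in (4) tends to $1/2$. ∎

The omitted correlation terms therefore add to the dispersion. This does not contradict the simulations of Petrakis and Hristopulos, which use a different statistic, computed from a dense interpolation of $N$ field values.

## 3. Anisotropy Statistics from Transects

### 3.1 Longitudinal and transverse derivatives

Let $\mathbf e,\mathbf f$ be vectors with $|\det(\mathbf e,\mathbf f)|=1$. On the line $\mathbf s+x\mathbf e$ we observe $U(x)=\mathbf e^\top\nabla X$ and $V(x)=\mathbf f^\top\nabla X$. Define

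$$a=\mathbf e^\top A\mathbf e,\qquad \beta=\mathbf e^\top A\mathbf f/a,\qquad W=V-\beta U .$$

For the coordinate axes, $\beta$ is the gradient tensor ratio $Q^*_{12}/Q^*_{11}$.

Consider the probability densities

$$u(z)=\frac{2z^2}{\pi\sqrt{1-z^2}},\qquad w(z)=\frac2\pi\sqrt{1-z^2},\qquad |z|<1 .$$

Let $\Pi^u(\rho)$ be the $n\times n$ matrix with entries $\int \mathrm e^{\mathrm i(j-l)\rho z}u(z)\,dz$, and define $\Pi^w(\rho)$ likewise. The next lemma restates the classical relation between the longitudinal and transverse correlations of a potential field (see Yaglom, 1987).

**Lemma 1 (Transect decomposition).** *The processes $U$ and $W$ are independent. Their values at $n$ points with spacing $h$ have the respective covariance matrices*

$$a\int\Pi^u(\rho h\sqrt a)\,\nu(d\rho),\qquad a^{-1}\int\Pi^w(\rho h\sqrt a)\,\nu(d\rho).$$

*Moreover, for every smooth function $g$,*

$$\int g(\rho z)u(z)\,dz=(1+\rho\,\partial_\rho)\int g(\rho z)w(z)\,dz. \tag{5}$$

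*Proof.* The vectors $A^{1/2}\mathbf e$ and $A^{1/2}(\mathbf f-\beta\mathbf e)$ are orthogonal, with squared lengths $a$ and $1/a$. In (3), measure $\phi$ from the first of them. The cross-covariance vanishes because its integrand is odd in $\phi$. The substitution $z=\cos\phi$ gives the two covariances. Equation (5) follows from $u=-zw'$ by integration by parts. ∎

### 3.2 A finite-sample bound

Lemma 1 makes the estimation of $\beta$ a regression problem with unknown correlations. We first apply the high-pass filter of Daubechies (1988), whose squared gain is

$$g(\omega)=\int_0^\omega\sin^{2m-1}s\,ds\Big/\int_0^\pi\sin^{2m-1}s\,ds .$$

This is a nonnegative cosine polynomial of degree $2m-1$, so the filter has $2m$ real coefficients. A transect of $3m-1$ equally spaced sites yields filtered vectors $\tilde U,\tilde V,\tilde W\in\mathbb R^m$. The order of the filter is thus proportional to the sample size.

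**Lemma 2 (Filtered noise).** *For every covariance and every spacing, the largest eigenvalue of $\operatorname{Cov}(\sqrt a\,\tilde W)$ is at most $46\operatorname{Var}(\tilde U_1/\sqrt a)$.*

*Proof.* See Appendix A. At high frequencies the spectrum of $W$ is spread out. At low frequencies, (5) shows that the filter makes $U$ larger than $W$ by a factor of order $\sqrt m$. ∎

Take three transects with unit directions $\mathbf e_i$ at angles $0,\pi/3,2\pi/3$, and let $\mathbf f_i$ be $\mathbf e_i$ rotated by $\pi/2$. Their positions and spacings are arbitrary. On each one compute $\hat\beta_i=\tilde U^\top\tilde V/\|\tilde U\|^2$. Put

$$r_i(B)=\mathbf e_i^\top B(\mathbf f_i-\hat\beta_i\mathbf e_i),$$

and let $\hat A$ minimize $\max_i|r_i(B)|$ over $B\in\mathcal A(R_0)$.

**Theorem 1 (Uniform rate for a fixed design).** *For every $m\ge1$, $c\in\mathcal C(R_0)$ and $x>0$, this estimator, which uses $N=9m-3$ sites, satisfies*

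$$\mathbb P\{\sqrt N\,d(\hat A,A)>x\}\le 110\,R_0/x .$$

*Proof.* On one transect, $r_i(A)=-a\,\tilde U^\top\tilde W/\|\tilde U\|^2$. By Lemmas 1 and 2, given $\tilde U$ this is centered normal with variance at most $46/(mS)$, where $S=\|\tilde U\|^2/\mathbb E\|\tilde U\|^2$.

The variable $S$ is a convex combination of squared standard normal variables. For standard normal $Z$, the function $s\mapsto\mathbb P\{|Z|>x\sqrt s\}$ is convex. With $Z'$ an independent copy of $Z$, Jensen's inequality gives

$$\mathbb P\big\{|r_i(A)|>x\sqrt{46/m}\big\}\le\mathbb P\{|Z|>x|Z'|\}\le \frac2{\pi x}. \tag{6}$$

Consider the quadratic form $F(\mathbf e)=\det(A\mathbf e,\hat A\mathbf e)=\det(\mathbf e,A^{-1}\hat A\mathbf e)$. Its determinant is $1-\frac14[\operatorname{tr}(A^{-1}\hat A)]^2=-\sinh^2d$, where $d=d(\hat A,A)$. Hence $F(\mathbf n_\phi)=c_0+c_1\cos(2\phi-\phi_0)$ with $c_1^2-c_0^2=\sinh^2d$, and

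$$\tfrac13\sum_iF(\mathbf e_i)^2=c_0^2+\tfrac12c_1^2\ge\tfrac12 d^2 .$$

In the basis $(\mathbf e_i,\mathbf f_i)$ we find $F(\mathbf e_i)=(\mathbf e_i^\top A\mathbf e_i)\,r_i(\hat A)-(\mathbf e_i^\top\hat A\mathbf e_i)\,r_i(A)$. By the definition of $\hat A$, it follows that $d\le2\sqrt2R_0\max_i|r_i(A)|$. A union bound in (6), together with $N\le9m$, gives the result, since $36\sqrt{92}/\pi<110$. ∎

## 4. Attainability of the Non-parametric Region

**Theorem 2 (Attainability).** *Let $\mathcal D$ be any nonempty open set. There are randomized two-stage schemes of size $N$ in $\mathcal D$ such that, for all $x>0$,*

$$\liminf_{N\to\infty}\ \inf_{c\in\mathcal C(R_0)}\mathbb P\{N\,d(\hat A_N,A)^2\le x\}\ge1-\mathrm e^{-x/2}.$$

The first stage gives a pilot estimate and measures how fast the spectrum falls over a randomly chosen range of scales. The second stage samples many small clusters at those scales. If the fall is moderate, (5) shows that the clusters are, on average over scales, at least as informative as independent gradients. If the fall is steep, the size of an increment is very sensitive to its length in the metric $A$, and this gives a more accurate estimate.

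The class $\mathcal C(R_0)$ is invariant under dilations. We may therefore assume that $\mathcal D$ contains as large a fixed disc about the origin as we need.

Fix an integer $k\ge5$, which will tend to infinity at the end. For large $N$ put

$$q=k^2,\qquad m=\lceil N^{2/3}\rceil,\qquad \epsilon=1/N .$$

The symbol $C_N$ denotes constants that depend only on $N$, $k$ and $R_0$. We choose $L_0\ge N^2$ so large that each of the finitely many such constants below is at most $\mathrm e^{\epsilon L_0}$. All $O$ and $o$ terms are uniform over $\mathcal C(R_0)$.

### 4.1 Selection of scales

Define

$$v(t)=\int\min(1,\rho\,\mathrm e^{-t})^{2m}\,\nu(d\rho),\qquad y(t)=-\ln v(t).$$

The function $y$ is nondecreasing and $2m$-Lipschitz. Such a function is nearly affine on most intervals. The following lemma is a standard instance of quantitative differentiation (see Cheeger, 2012).

**Lemma 3 (Approximate power law).** *There is a random interval $[t_0,t_0+L]$, with $t_0\ge0$, $L\ge L_0$ and a law that does not depend on $c$, such that with probability at least $1-\epsilon$,*

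$$|y(t_0+t)-y(t_0)-\alpha t|\le\epsilon L\qquad(0\le t\le L). \tag{7}$$

*Here $\alpha$ is the mean slope of $y$ on the interval.*

*Proof.* Take an integer $b\ge4m/\epsilon^2$ and put $M=b^2$. For $0\le j\le M$, divide $[0,b^ML_0]$ into $b^j$ equal intervals. Let $\alpha_j$ be the mean slope of $y$ on the interval that contains a uniform random point. This is a martingale with values in $[0,2m]$, so $\sum_j\mathbb E(\alpha_{j+1}-\alpha_j)^2\le4m^2$.

Choose $j<M$ uniformly and select the interval of level $j$. Then $\mathbb E|\alpha_{j+1}-\alpha_j|\le2m/b$. At the subdivision points of level $j+1$, the deviation in (7) is at most $L$ times the average of $|\alpha_{j+1}-\alpha_j|$ over the interval. Between these points it can grow by at most $2mL/b$. The maximal deviation divided by $L$ thus has mean at most $\epsilon^2$, and Markov's inequality applies. ∎

### 4.2 Sampling scheme

**Stage 1.** We use five transects. They lie in five fixed, disjoint, closed unit discs outside the disc of radius $4\sqrt{R_0}$ about the origin.

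Three transects give the estimator of Theorem 1 with filter order $\lceil N^{9/10}\rceil$. We round it to an $N^{-1/2}$-net of $\mathcal A(R_0)$ with $O(N)$ points, and call the result $\tilde A$.

We then draw $(t_0,L)$ as in Lemma 3. On the other two transects, with $\mathbf e=(1,0)^\top$, we observe $m$-th differences $D_0$ and $D_1$ of $U$, with steps $\mathrm e^{-t_0}/N$ and $\mathrm e^{-t_0-L}/N$. Put

$$\hat\alpha=L^{-1}\ln(D_0^2/D_1^2),\qquad 
\kappa=\begin{cases}k,&\hat\alpha\le k\quad\text{(Case I)},\\ \min(m,\lceil\hat\alpha\rceil),&\hat\alpha>k\quad\text{(Case II)}.\end{cases}$$

From now on the unit of length is $\mathrm e^{-t_0}$, so that $t_0=0$. Our statistics are unchanged when $X$ is multiplied by a constant, so we also assume $v(0)=1$.

**Coordinates.** Let $\mathbf e_1=\mathbf f_2$ and $\mathbf e_2=\mathbf f_1$ be the columns of $\tilde A^{-1/2}$. Let $\mathbf e_3=\mathbf f_4=(\mathbf e_1+\mathbf e_2)/\sqrt2$ and $\mathbf e_4=\mathbf f_3=(\mathbf e_1-\mathbf e_2)/\sqrt2$. Write $a_i,\beta_i$ for the parameters of the pair $(\mathbf e_i,\mathbf f_i)$, and put

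$$\delta_i=\tfrac12\ln a_i,\qquad \eta_1=\delta_1-\delta_2,\qquad \eta_2=\tfrac12(\beta_1+\beta_2),\qquad \eta_2'=\delta_3-\delta_4 .$$

These are fixed smooth functions of $B=\tilde A^{-1/2}A\tilde A^{-1/2}$. Both $(\eta_1,\eta_2)$ and $(\eta_1,\eta_2')$ are local coordinates at $B=I$, and both agree with (2) to first order. Thus, for matrices tending to $\tilde A$, the distance $d$ is $1+o(1)$ times the Euclidean distance in either chart.

We shall estimate one pair of coordinates and take $\hat A$ to be the corresponding matrix. If any step is undefined, we set $\hat A=\tilde A$.

**Stage 2.** On the line $x\mathbf e_i$, mark the points $x=1+j/N$ for $0\le j<N$. Use $m$ of them as *nodes*. A *cluster* of size $n$ at scale $t$ consists of the points $x+l\mathrm e^{-t}$, $0\le l<n$, where $x$ is a marked point not used elsewhere.

Subtract from $U$ and $V$ their interpolation polynomials of degree less than $m$ at the nodes. Within each cluster, take the $n-\kappa$ successive differences of order $\kappa$ of both residuals. We call the result the *cluster vector*.

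Let $N'=N-o(N)$ be the number of sites left after Stage 1 and the nodes. The scales $t_1,\dots,t_J$ are drawn independently and uniformly from $[L/2,3L/4]$.

*Case I.* Let $K$ be a large integer depending only on $k$, and put $J=\lfloor N'/(2K(k+q))\rfloor$. For $i=1,2$ and each $j$, take $K$ clusters of size $k+q$ at scale $t_j$ on line $i$. From their vectors $(U_l,V_l)\in\mathbb R^q\times\mathbb R^q$, form

$$S_{ij}=\sum_lU_lU_l^\top,\qquad P_{ij}=\sum_lV_lU_l^\top,\qquad T_{ij}=\sum_lV_lV_l^\top-P_{ij}S_{ij}^{-1}P_{ij}^\top .$$

The estimates are

$$
\hat\eta_1=\frac1{4qJ}\sum_j\ln\frac{\det S_{1j}\,\det T_{2j}}{\det T_{1j}\,\det S_{2j}},\qquad
\hat\eta_2=\frac12\sum_{i=1}^2\frac{\sum_j\operatorname{tr}(T_{ij}^{-1}P_{ij})}{\sum_j\operatorname{tr}(T_{ij}^{-1}S_{ij})}. \tag{8}
$$

*Case II.* Put $J=\lfloor N'/(4(\kappa+1))\rfloor$. For $i=1,\dots,4$ and each $j$, take one cluster of size $\kappa+1$ at scale $t_j$ on line $i$. Let $D_{ij}$ be the $V$-component of its vector. The estimates are

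$$
\hat\eta_1=\frac1{(\hat\alpha-2)J}\sum_j\ln\frac{D_{1j}^2}{D_{2j}^2},\qquad
\hat\eta_2'=\frac1{(\hat\alpha-2)J}\sum_j\ln\frac{D_{3j}^2}{D_{4j}^2}. \tag{9}
$$

### 4.3 Distribution of the cluster vectors

A *block* is a finite set of equally spaced collinear sites. We use $\preceq$ for the usual order on symmetric matrices.

**Lemma 4 (Bounds uniform in frequency).** *For every $n$ there is a constant $C_n$ such that the following hold for all $\rho>0$.*

(a) *$C_n^{-1}\Pi^w(\rho)\preceq\Pi^u(\rho)\preceq C_n\Pi^w(\rho)$, and $\Pi^w(\rho)\succeq C_n^{-1}\min(1,\rho)^{2n-2}I$. Under either covariance matrix, the variance of the difference of order $n-1$ is within a factor $C_n^2$ of $\min(1,\rho)^{2n-2}$.*

(b) *$\Pi^w(\rho')\preceq C_n\Pi^w(\rho)$ for $\rho'\le\rho$.*

(c) *For each $\tau>0$ there is $\delta_0(n,\tau)>0$ such that $\mathrm e^{-\tau}\Pi(\rho)\preceq\Pi(\rho\mathrm e^\delta)\preceq\mathrm e^\tau\Pi(\rho)$ for $|\delta|\le\delta_0$ and $\Pi=\Pi^u,\Pi^w$.*

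(d) *Suppose that $\nu$ is carried by $[\rho_1,\infty)$. Let two blocks of at most $n$ sites be at distance at least $D$ in the metric $A$. Then linear functionals of the gradients on the two blocks have correlation at most $C_n(\rho_1D)^{-1/2}$ in absolute value.*

*Proof.* See Appendix B. ∎

Let $\nu^+$ be the restriction of $\nu$ to $[\rho_1,\infty)$. We compare the true experiment with an *ideal model*, in which Stage 1 and the scales keep their true law. Given these, the cluster vectors are independent. Each has the law of the plain differences of $U$ and $V$, with no polynomial subtracted, for the field with measure $\nu^+$.

**Lemma 5 (Decoupling).** *There is $\rho_1=\rho_1(N,R_0)\ge1$ such that the following hold, conditionally on any interval that satisfies (7).*

(a) *If $\kappa\le m$ and $2\kappa\ge\alpha+1$, then for $L/3\le t\le L$,*

$$\Big|\ln\int\min(1,\rho\,\mathrm e^{-t})^{2\kappa}\nu^+(d\rho)+\alpha t\Big|\le2\epsilon L .$$

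(b) *Let an event be determined by Stage 1, the scales and the cluster vectors, and be contained in $\{2\kappa\ge\alpha+1\}$. Its true and ideal probabilities differ by $O(1/N)$.*

*Proof.* See Appendix C. Interpolation removes the frequencies below $\rho_1$, and Lemma 4(d) decorrelates the rest. ∎

### 4.4 Proof of Theorem 2

Let $\mathcal G$ be the event on which (7) holds, $d(\tilde A,A)\le N^{-2/5}$, and $|\hat\alpha-\alpha|\le2\epsilon$. The first two conditions hold with probability $1-o(1)$, by Lemma 3 and Theorem 1. By Lemma 4(a), the variances of $D_0$ and $D_1$ are within a factor $C_N$ of $v(0)$ and $v(L)$. Hence

$$L|\hat\alpha-\alpha|\le\ln C_N+|\ln Z_0^2|+|\ln Z_1^2|$$

with $Z_0,Z_1$ standard normal, and so $\mathbb P(\mathcal G)\to1$.

On $\mathcal G$ we have $\delta_i,\beta_i=O(N^{-2/5})$. If also $\kappa<m$, then $\alpha\le\kappa+1\le2\kappa-1$, and Lemma 5 lets us work in the ideal model.

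**Case I.** Work in the ideal model, conditionally on Stage 1. The $J$ groups of data, each with its own scale, are independent and identically distributed. Let $\Delta$ be the $q\times(k+q)$ matrix of $k$-th differences, and put

$$\Sigma^u(t)=\int\Delta\,\Pi^u(\rho\mathrm e^{-t})\Delta^\top\nu^+(d\rho),$$

with $\Sigma^w$ defined likewise. At scale $t$ on line $i$, the vectors $U_l$ and $W_l=V_l-\beta_iU_l$ are independent. Their covariances are $a_i\Sigma^u(t-\delta_i)$ and $\Sigma_W=a_i^{-1}\Sigma^w(t-\delta_i)$. Define

$$\mathcal I(t)=\operatorname{tr}\big[\Sigma^w(t)^{-1}\Sigma^u(t)\big],\qquad G(t)=\ln\det\Sigma^u(t)-\ln\det\Sigma^w(t).$$

The matrix inequalities in Lemma 4 are preserved by integration against $\nu^+$. Thus $\mathcal I$ and $G$ are bounded, and $G$ is uniformly continuous, with bounds and modulus that depend only on $k$.

Equation (5) gives $\Sigma^u=\Sigma^w-\partial_t\Sigma^w$. Therefore

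$$\mathcal I(t)=q-\frac d{dt}\ln\det\Sigma^w(t). \tag{10}$$

Lemma 4(b) gives $\Sigma^w(t')\preceq C\,\Sigma^w(t)$ for $t'\ge t$. Averaging (10) over the scale, we obtain the key inequality

$$\bar{\mathcal I}_i:=\mathbb E\,\mathcal I(t_j-\delta_i)\ \ge\ q-O(1/L). \tag{11}$$

We now use the standard theory of multivariate regression (Anderson, 2003, Chapters 7 and 8), dropping the indices $i,j$. Given the scale and the $U_l$, the residual matrix $T$ is independent of $P-\beta_iS=\sum_l W_lU_l^\top$. It has the form $\Sigma_W^{1/2}T_0\Sigma_W^{1/2}$, where $T_0$ is standard Wishart with $K-q$ degrees of freedom.

Write $\mathbb ET_0^{-1}=\mu_1I$ and $\mathbb ET_0^{-2}=\mu_2I$. For fixed $q$, we have $K\mu_1\to1$ and $K^2\mu_2\to1$ as $K\to\infty$, and any given inverse moment is finite for large $K$ (von Rosen, 1988). Also,

$$\ln\det S-\ln\det T=4q\delta_i+G(t_j-\delta_i)+\zeta_{ij}. \tag{12}$$

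Here $\zeta_{ij}$ is the difference of the log-determinants of two independent standard Wishart matrices. Its law depends only on $q$ and $K$. By Bartlett's decomposition, its variance $\sigma^2$ satisfies $K\sigma^2\to4q$. We fix $K$ so large that

$$\mathbb E\|T_0^{-1}\|^4<\infty,\qquad \mu_2/\mu_1^2\le1+1/k,\qquad K\sigma^2/(4q)\le1+1/k .$$

*First coordinate.* By (8) and (12),

$$\hat\eta_1-\eta_1=\frac1{4qJ}\sum_j\big[\zeta_{1j}-\zeta_{2j}+G(t_j-\delta_1)-G(t_j-\delta_2)\big].$$

The difference of the $G$ terms has mean $O(1/L)$, because $G$ is bounded and $t_j$ is uniform. It has variance $o(1)$, by uniform continuity. Its contribution is therefore $o_{\mathbb P}(N^{-1/2})$. The remaining part is centered, with variance

$$\frac{\sigma^2}{8q^2J}\le\frac{(1+1/k)^2+o(1)}N .$$

*Second coordinate.* The $i$-th ratio in (8) equals $\beta_i+\sum_j\xi_{ij}\big/\sum_j\operatorname{tr}(T_{ij}^{-1}S_{ij})$, where $\xi_{ij}=\operatorname{tr}[T_{ij}^{-1}(P_{ij}-\beta_iS_{ij})]$. Given the scales and all the $U_l$ and $T$, the $\xi_{ij}$ are independent centered normal variables with variances $\operatorname{tr}(T^{-1}\Sigma_WT^{-1}S)$. Hence

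$$\mathbb E\xi_{ij}^2=\mu_2Ka_i^2\bar{\mathcal I}_i,\qquad \mathbb E\operatorname{tr}(T_{ij}^{-1}S_{ij})=\mu_1Ka_i^2\bar{\mathcal I}_i .$$

By Chebyshev's inequality, each denominator may be replaced by its mean at a cost of $o_{\mathbb P}(N^{-1/2})$. By (11), the resulting centered sum for $\hat\eta_2-\eta_2$ has variance

$$\frac14\sum_{i=1}^2\frac{\mu_2}{\mu_1^2JKa_i^2\bar{\mathcal I}_i}\le\frac{(1+1/k)^2+o(1)}N .$$

The $\xi_{ij}$ are uncorrelated with the $\zeta_{ij}$, because the latter are functions of the conditioning variables. All these variables have uniformly bounded fourth moments. By Lyapunov's theorem, along any sequence of covariances and Stage 1 outcomes in $\mathcal G$, every subsequential limit of $\sqrt N(\hat\eta-\eta)$ is centered normal with covariance at most $(1+1/k)^2I$. The conditional coverage in Case I is thus at least

$$1-\exp\Big(-\frac x{2(1+1/k)^2}\Big)-o(1). \tag{13}$$

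**Case II.** Here $\hat\alpha-2\ge\kappa/2$, and $J\ge N/(10\kappa)$ for large $N$. Put

$$M^w(\rho)=\int(2\sin\tfrac{\rho z}2)^{2\kappa}w(z)\,dz,$$

and define $M^u$ likewise. We claim that, with an absolute constant $C$,

$$M^u(\rho)\le C\kappa M^w(\rho). \tag{14}$$

For $\rho\le2\pi$, this follows from (5) and the inequality $s\cot s\le1$ on $(0,\pi)$. For $\rho\ge2\pi$, note that $\sin^{2\kappa}(\omega/2)\ge3/4$ within $\kappa^{-1/2}$ of each odd multiple of $\pi$. Integration over $0\le z\le1/2$ gives $M^w\ge C^{-1}4^\kappa\kappa^{-1/2}$, whereas $M^u\le4^\kappa$.

Let $\nu^*=\nu^+$ if $\kappa<m$, where we use the ideal model. Let $\nu^*=\nu$ if $\kappa=m$, where we use the true model; the subtracted polynomials then have no effect on the differences. Put

$$\Lambda(t)=-\ln\int M^w(\rho\mathrm e^{-t})\,\nu^*(d\rho).$$

By (5) and (14), $|\Lambda'|\le C\kappa$. By Lemma 4(a), together with Lemma 5(a) or (7), $\Lambda(t)=\alpha t+O(\epsilon L)$ on $[L/3,L]$.

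Lemma 1 and (14) give

$$\ln D_{ij}^2=-2\delta_i-\Lambda(t_j-\delta_i)+O(\kappa\beta_i^2)+\ln Z_{ij}^2,$$

where $Z_{ij}$ is standard normal for each fixed design. Consequently,

$$
\ln\frac{D_{1j}^2}{D_{2j}^2}=-2\eta_1+\big[\Lambda(t_j-\delta_2)-\Lambda(t_j-\delta_1)\big]+\ln\frac{Z_{1j}^2}{Z_{2j}^2}+O(\kappa N^{-4/5}). \tag{15}
$$

Given Stage 1, the brackets are independent and are $O(\kappa N^{-2/5})$. Their mean is

$$\frac4L\int_{\delta_2}^{\delta_1}\big[\Lambda(3L/4-\delta)-\Lambda(L/2-\delta)\big]d\delta=\eta_1(\alpha+O(\epsilon)).$$

Insert (15) into (9). Apart from the terms in $Z_{ij}$, the error of $\hat\eta_1$ is

$$O(N^{-4/5})+O_{\mathbb P}(N^{-2/5}J^{-1/2})=o_{\mathbb P}(N^{-1/2}),$$

because $J\ge N/(10m)$.

If $\kappa<m$, the $Z_{ij}$ are independent given Stage 1. Their contribution is centered, with variance at most $C/(\kappa^2J)\le10C/(kN)$.

If $\kappa=m$, take a union bound over the clusters and the $O(N)$ possible values of $\tilde A$. It shows that all $|\ln Z_{ij}^2|\le10\ln N$ with probability $1-o(1)$. Their contribution is then $O(m^{-1}\ln N)=o(N^{-1/2})$.

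The same bounds hold for $\hat\eta_2'$. By Chebyshev's inequality, the probability that Case II occurs and $Nd(\hat A,A)^2>x$ is at most $C'/(kx)+o(1)$, with $C'$ absolute.

**Conclusion.** Combining this with (13), the lower limit of the worst-case coverage is at least

$$1-\exp\Big(-\frac{x}{2(1+1/k)^2}\Big)-\frac{C'}{kx}.$$

Letting $k$ increase slowly enough with $N$ proves the theorem for all rational $x$, by a diagonal argument. Monotonicity extends it to all $x>0$. ∎

## 5. Optimality and a Test of Isotropy

A sequential scheme could search for a scale at which the gradients are strongly correlated and exploit it. To rule this out, we need a field for which no scale helps.

**Lemma 6 (Least favorable fields).** *For every $N$ and $\tau>0$ there is a compactly supported profile $\varphi$ such that $\varphi(\mathbf r^\top A\mathbf r)\in\mathcal C(R_0)$ for all $A\in\mathcal A(R_0)$, with the following property. The output of any scheme of size $N$ in $\mathbb R^2$ can be simulated from $N$ independent $\mathcal N(0,A)$ vectors, without knowledge of $A$, with total variation error at most $\tau$.*

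*Proof.* See Appendix D. The gradient of the field constructed there has its variance spread thinly over all scales. ∎

**Theorem 3 (Optimality).** *For any schemes of size $N$ in $\mathbb R^2$ and all $x>0$,*

$$\limsup_{N\to\infty}\ \inf_{c\in\mathcal C(R_0)}\mathbb P\{N\,d(\hat A_N,A)^2\le x\}\le1-\mathrm e^{-x/2}.$$

*Proof.* By Lemma 6 with $\tau=1/N$, it suffices to treat randomized estimators based on $N$ independent $\mathcal N(0,A)$ vectors. Write $A$ as the exponential of the matrix (2). This is a smooth parametric model, and its Fisher information at $\eta=0$ is the identity.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) then gives, for every sequence of estimators and every neighborhood of $0$,

$$\liminf_N\ \sup_\eta\ \mathbb P_\eta\{N\|\hat\eta-\eta\|^2>x\}\ge\mathbb P\{\chi_2^2>x\}=\mathrm e^{-x/2}.$$

The exponential map of the hyperbolic plane does not decrease distances, so $d(\hat A,A)\ge\|\hat\eta-\eta\|$. ∎

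Theorems 2 and 3 prove (1). The region (4) is a disc $\{Nd^2\le x_N\}$ with $x_N\to\ell_p$, so they also give the following.

**Corollary 1 (Confidence region and isotropy test).** *Let $\hat A_N$ be the estimator of Theorem 2 and let $0<p<1$. Then*

$$\lim_{N\to\infty}\ \inf_{c\in\mathcal C(R_0)}\mathbb P\{A\in\mathcal R_p(\hat A_N)\}=p .$$

*If the radius is reduced by a fixed factor, no sequence of schemes retains this coverage. The test that rejects isotropy when $I\notin\mathcal R_p(\hat A_N)$ has asymptotic size at most $1-p$, uniformly over all differentiable isotropic fields. Its power tends to one along every sequence in $\mathcal C(R_0)$ with $\sqrt N\,|\ln R|\to\infty$.*

## 6. Discussion and Conclusions

The region (4) was introduced as an approximation for one estimator on large domains. We have shown that it describes the exact asymptotic worst-case accuracy of anisotropy estimation from $N$ gradients, on any open domain. Correlations increase the dispersion of the sample gradient tensor, but they do not reduce the information that a suitable design can recover. The mechanism is (10): the information in a transect regression differs from its value under independence by a derivative in the logarithm of the scale, and over a long range of scales this cannot accumulate to a loss.

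The results rely on Gaussianity and on exact gradient measurements. Theorem 1 has no counterpart for field values. At any fixed sites, a profile with sufficiently small support makes the values independent, with a law that does not depend on $A$.

The scheme of Theorem 2 uses extremely small spacings. It establishes what is attainable and is not a proposal for field work. The estimator of Theorem 1 works at any spacing, but we have not optimized its constant or studied it numerically.

We do not know whether a deterministic, single-stage design attains the constant in (1). The effect of measurement noise on the minimax region is also open.

## Appendix A: Proof of Lemma 2

By Lemma 1, both covariances are linear in $\nu$. It therefore suffices to treat one rescaled frequency $\rho$. Put

$$v_U=\int g(\rho z)u(z)\,dz,\qquad v_W=\int g(\rho z)w(z)\,dz .$$

Let $\Sigma$ be the $m\times m$ matrix with entries $\int\mathrm e^{\mathrm i(j-l)\rho z}g(\rho z)w(z)\,dz$. We must show that $\|\Sigma\|\le46v_U$.

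The function $g$ is even, increases from $0$ to $1$ on $[0,\pi]$, and satisfies $g(\omega)+g(\omega+\pi)=1$. Extend $w$ by zero. Parseval's identity gives

$$\|\Sigma\|\le\frac{2\pi}\rho\sup_{|\omega|\le\pi}g(\omega)\sum_{j\in\mathbb Z}w\Big(\frac{\omega+2\pi j}\rho\Big). \tag{A-1}$$

*Low frequencies, $\rho\le\pi/3$.* For $0<\omega\le\pi/3$,

$$\int_0^\omega\sin^{2m-1}s\,ds\le\frac{\sin^{2m}\omega}{2m\cos\omega}.$$

Hence $\omega g'(\omega)\ge2m\,\omega\cot\omega\;g(\omega)\ge mg(\omega)$. By (5), $v_U\ge mv_W=\operatorname{tr}\Sigma\ge\|\Sigma\|$.

*Intermediate frequencies, $\pi/3\le\rho\le\pi$.* Only $j=0$ contributes to (A-1). For $0\le z\le1$,

$$g(\rho z)w(z)=g(\rho z)\int_z^1\frac{u(s)}s\,ds\le\int_0^1g(\rho s)\frac{u(s)}s\,ds\le w(0)\,v_U .$$

The last step is Chebyshev's integral inequality for the increasing function $g(\rho s)$ and the decreasing function $1/s$, under the density $2u$ on $(0,1)$. Thus $\|\Sigma\|\le4v_U/\rho\le4v_U$.

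*High frequencies, $\rho\ge\pi$.* A Riemann sum of a unimodal density is at most one plus the step times its maximum. So (A-1) gives $\|\Sigma\|\le1+4/\rho<2.3$. It remains to show that $v_U\ge1/20$.

The function $u$ is increasing on $(0,1)$, and

$$\int_{1/5}^{3/5}u(z)\,dz=\frac1\pi\Big[\arcsin z-z\sqrt{1-z^2}\Big]_{1/5}^{3/5}=0.0503\ldots$$

If $\rho\le5\pi/2$, then $g(\rho z)\ge1/2$ on $[\pi/(2\rho),\min(1,3\pi/(2\rho))]$. This interval starts at or beyond $1/5$ and has length at least $2/5$. By evenness, $v_U\ge\int_{1/5}^{3/5}u$.

If $\rho\ge5\pi/2$, then

$$v_U\ge\int_0^{1-\pi/\rho}\big[g(\rho z)u(z)+g(\rho z+\pi)u(z+\pi/\rho)\big]dz\ge\int_0^{3/5}u(z)\,dz .$$

In both cases $v_U\ge1/20$. ∎

## Appendix B: Proof of Lemma 4

For $\mathbf x\in\mathbb R^n$ put $F(z)=\sum_{j<n}x_j\mathrm e^{\mathrm ij\rho z}$. Then $\mathbf x^\top\Pi^u(\rho)\mathbf x=\int|F|^2u$, and similarly for $w$.

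Write $F=\sum_{j<n}b_j\chi^j$, where $\chi=(\mathrm e^{\mathrm i\rho z}-1)/(\mathrm i\rho)$. The function $\chi$ extends smoothly to $\rho=0$, where it equals $z$. For every $\rho\ge0$ its powers are linearly independent on $[-1,1]$. By compactness, on any bounded range of $\rho$, the norms

$$\|F\|_{L^2(u)},\qquad\|F\|_{L^2(w)},\qquad\|F\|_{C^1[-1,1]},\qquad\|\mathbf b\| \tag{B-1}$$

are uniformly equivalent. For $\rho\le1$, expanding the powers of $\chi$ gives $\|\mathbf x\|\le C_n\rho^{1-n}\|\mathbf b\|$.

On $[1,\infty)$, both matrices are continuous and positive definite, and they tend to $I$ by the Riemann–Lebesgue lemma. They are therefore uniformly comparable with $I$ there.

(a) The matrix inequalities follow from these facts. They imply the lower bound for the variance of the difference. The upper bound follows from $|\mathrm e^{\mathrm i\rho z}-1|\le\min(2,\rho)$.

(b) For $\rho\le1$, replacing $\rho$ by $\rho'$ replaces $F(z)$ by $F(z\rho'/\rho)$. This does not increase the supremum norm, so (B-1) applies. For $\rho\ge1$, use $\Pi^w(\rho')\preceq nI$.

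(c) For sufficiently large $\rho$, all the matrices involved are as close to $I$ as we wish. On the remaining bounded range, $\rho\,\partial_\rho F=zF'$. By (B-1), the derivative of $\ln\mathbf x^\top\Pi(\rho)\mathbf x$ with respect to $\ln\rho$ is then bounded uniformly in $\mathbf x\neq0$.

(d) Use coordinates in which $A=I$, and first let $\nu$ be a unit mass at $\rho$. By (3), each functional corresponds to a function in $L^2(d\phi/\pi)$. For a block with first site $\mathbf s_0$, direction $\phi_0$ and spacing $h$, this function is

$$\mathrm e^{\mathrm i\rho\,\mathbf n_\phi^\top\mathbf s_0}\big[\cos\psi\,F_1(\cos\psi)+\sin\psi\,F_2(\cos\psi)\big],\qquad\psi=\phi-\phi_0 .$$

Here $F_1,F_2$ have the form above, with frequency $\rho h$. The variance of the functional is $\sigma(\rho)^2=\int|F_1|^2u+\int|F_2|^2w$.

If $\rho h\le1$, we keep this expression as one term and use (B-1). If $\rho h>1$, we expand it site by site. In either case it is a sum of at most $n$ terms $\Phi_j(\phi)\mathrm e^{\mathrm i\rho\,\mathbf n_\phi^\top\mathbf s_j}$, with $\mathbf s_j$ in the block and $\|\Phi_j\|_{C^1}\le C_n\sigma(\rho)$.

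Van der Corput's lemma (Stein, 1993, Chapter VIII) gives

$$\Big|\int_0^{2\pi}\Phi(\phi)\,\mathrm e^{\mathrm i\lambda\cos(\phi-\phi_1)}d\phi\Big|\le C\lambda^{-1/2}\|\Phi\|_{C^1}.$$

The covariance of the two functionals is therefore at most $C_n(\rho D)^{-1/2}\sigma_1(\rho)\sigma_2(\rho)$ in absolute value. Integrate against $\nu$ and apply the Cauchy–Schwarz inequality. ∎

## Appendix C: Proof of Lemma 5

*Choice of $\rho_1$.* Write $X=X^-+X^+$, where the independent fields $X^-$ and $X^+$ carry the frequencies in $[0,\rho_1)$ and $[\rho_1,\infty)$. Fix a value of $(\tilde A,\kappa)$ and fix the scales.

The five Stage 1 transects, the individual nodes and the clusters are blocks. Their mutual distances are at least $1/C_N$, whatever the values of $t_0\ge0$ and $L\ge N^2$. Standardize the vector of gradients of $X^+$ within each block. By Lemma 4(d), the off-diagonal blocks of the joint covariance have norm at most $C_N\rho_1^{-1/2}$.

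The dimension is at most $2N$. We can therefore choose $\rho_1=\rho_1(N,R_0)\ge1$ so that the joint law of $\nabla X^+$ on the blocks is within total variation $N^{-4}$ of the product of its marginals.

*Proof of (a).* Denote the integral by $v_\kappa^+(t)$. Since $v(0)=1$, the frequencies below $\rho_1$ contribute at most $\rho_1^{2m}\mathrm e^{-2mt}$ to $v(t)$. Using (7), $2m-\alpha\ge1$ and $t\ge L/3$, we obtain

$$v_\kappa^+(t)\ge v_m^+(t)\ge\mathrm e^{-\alpha t-\epsilon L}-\rho_1^{2m}\mathrm e^{-2mt}\ge\tfrac12\mathrm e^{-\alpha t-\epsilon L}. \tag{C-1}$$

For integers $0\le j\le t$ we have $\nu[\mathrm e^j,\infty)\le v(j)\le\mathrm e^{-\alpha j+\epsilon L}$. Since $2\kappa-\alpha\ge1$,

$$v_\kappa^+(t)\le\sum_{0\le j\le t}\mathrm e^{2\kappa(j+1-t)}\mathrm e^{-\alpha j+\epsilon L}\le2\mathrm e^{2m}\mathrm e^{-\alpha t+\epsilon L}.$$

These two bounds prove (a).

*Proof of (b).* Keep the design fixed, with $2\kappa\ge\alpha+1$. Let $\mathcal L$ denote interpolation at the nodes of a line, and let $Y$ be $U$ or $V$ on that line. With $h=\mathrm e^{-t}$, an entry of a cluster vector is

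$$\Delta_h^\kappa(Y-\mathcal LY)=\Delta_h^\kappa Y^++Z,\qquad Z=\Delta_h^\kappa(Y^--\mathcal LY^-)-\Delta_h^\kappa\mathcal LY^+ .$$

The remainder $Z$ depends only on $X^-$ and on $\nabla X^+$ at the nodes.

Let $f_\omega(x)=\mathrm e^{\mathrm i\omega x}$. On $[1,3]$, the $\kappa$-th derivative of $\mathcal Lf_\omega$ is at most $C_N$ for all $\omega$. For $|\omega|\le\rho_1\sqrt{a_i}$, the $\kappa$-th derivative of $f_\omega-\mathcal Lf_\omega$ is at most $C_N\min(1,|\omega|)^m$. To see this, subtract the Taylor polynomial of degree $m-1$, which $\mathcal L$ reproduces.

Since $|\Delta_h^\kappa f|\le h^\kappa\sup|f^{(\kappa)}|$, the spectral representation gives

$$\mathbb EZ^2\le C_Nh^{2\kappa}v(0)=C_N\mathrm e^{-2\kappa t}.$$

A cluster has at most $m+1$ sites. The parameters $a_i^{\pm1}$ and $\beta_i$ are bounded in terms of $R_0$, and the difference matrix has full row rank. By Lemmas 1 and 4(a), the covariance of $(\Delta_h^\kappa U^+,\Delta_h^\kappa V^+)$ on the cluster thus has least eigenvalue $\lambda_{\min}\ge v_m^+(t)/C_N$. By (C-1),

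$$\mathbb EZ^2/\lambda_{\min}\le C_N\mathrm e^{-(2\kappa-\alpha)t+\epsilon L}\le C_N\mathrm e^{-L/4}. \tag{C-2}$$

Now replace $\nabla X^+$ on each cluster by an independent copy, leaving $X^-$, the nodes and Stage 1 unchanged. This changes the joint law by at most $2N^{-4}$.

Given the unchanged variables, the remainders are a deterministic shift of a Gaussian vector. A shift $\mathbf z$ changes $\mathcal N(0,\Sigma)$ by at most $\|\Sigma^{-1/2}\mathbf z\|$ in total variation. By (C-2), deleting the remainders costs at most a further $N^{-4}$.

For each fixed design, the true and ideal joint laws of Stage 1 and the cluster vectors therefore differ by at most $3N^{-4}$. Restrict both laws to the event that Stage 1 selects this value of $(\tilde A,\kappa)$, average over the scales, and sum over the $O(N^2)$ possible values. ∎

## Appendix D: Proof of Lemma 6

Let $\psi$ be a smooth, radial, positive definite function supported in the unit disc, with $\psi(\mathbf 0)=1$. Its Hessian at the origin is $-c_0I$ for some $c_0>0$. For $0<b\le1/2$, let $\mu(d\lambda)=b\lambda^{-1-b}d\lambda$ on $[1,\infty)$, and define

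$$c_A(\mathbf r)=\frac1{c_0}\int\lambda^{-2}\psi(\lambda A^{1/2}\mathbf r)\,\mu(d\lambda),\qquad \gamma(\mathbf r)=\int\psi(\lambda\mathbf r)\,\mu(d\lambda).$$

The covariances $c_A$ have a common compactly supported profile. Their gradient covariances are $H_A(\mathbf r)=\int H_A^0(\lambda\mathbf r)\,\mu(d\lambda)$, where $H_A^0$ is smooth and compactly supported, with $H_A^0(\mathbf 0)=A$.

We compare $H_A$ with the separable covariance $\gamma A$. Constants in this appendix do not depend on $b$, on $A\in\mathcal A(R_0)$, or on the sites.

*Comparison of kernels.* Put $\Theta=H_A-\gamma A$. The function $H_A^0-\psi A$ vanishes at the origin and has bounded derivative and bounded support. Integration against $\mu$ shows that $\Theta$ has bounded support and that

$$\|\Theta(\mathbf r)\|\le Cb\|\mathbf r\|^b,\qquad\|\nabla\Theta(\mathbf r)\|\le Cb\|\mathbf r\|^{b-1}.$$

Use the first bound when $\|\mathbf r\|\le2\|\mathbf r-\mathbf r'\|$, and the second otherwise. Together with $\|\Theta\|\le Cb$, this gives

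$$\|\Theta(\mathbf r)-\Theta(\mathbf r')\|\le Cb\min(1,\|\mathbf r-\mathbf r'\|)^b. \tag{D-1}$$

We also have $1-\gamma(\mathbf r)\le\int\min(2,C\lambda\|\mathbf r\|)\,\mu(d\lambda)\le C\min(1,\|\mathbf r\|)^b$.

*Comparison of covariance matrices.* We use a local nondeterminism argument in the sense of Berman (1973). Take distinct sites $\mathbf s_1,\dots,\mathbf s_N$. For $j>1$, let $\mathbf s_j'$ be a nearest earlier site, and put $\sigma_j^2=\min(1,\|\mathbf s_j-\mathbf s_j'\|)^b$. Put $\sigma_1=1$. For any field $Z$, consider the invertible transformation

$$Y_1=Z(\mathbf s_1),\qquad Y_j=\big(Z(\mathbf s_j)-Z(\mathbf s_j')\big)/\sigma_j .$$

First let $Z$ be a scalar Gaussian field with covariance $\gamma$. Then $\operatorname{Var}Y_j\le C$. The part of $Z(\mathbf s_j)$ that comes from $\lambda\ge1/\|\mathbf s_j-\mathbf s_j'\|$ has variance $\sigma_j^2$. It is independent of the remaining part and of all earlier values. Hence the conditional variance of $Y_j$ given its predecessors is at least one.

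The covariance matrix of $(Y_j)$ thus has determinant at least one and trace at most $CN$. Its least eigenvalue is at least $(CN)^{1-N}$.

Next let $\Gamma$ and $\Gamma^0$ be the $2N\times2N$ covariance matrices given by $H_A$ and $\gamma A$ at these sites. By (D-1), after the same transformation the $(i,j)$ block of $\Gamma-\Gamma^0$ has norm at most $Cb\min(\sigma_i^2,\sigma_j^2)/(\sigma_i\sigma_j)\le Cb$. Therefore, for all distinct sites,

$$(1-\varepsilon)\Gamma^0\preceq\Gamma\preceq(1+\varepsilon)\Gamma^0,\qquad\varepsilon=C_Nb .$$

For $\varepsilon<1$, the corresponding Gaussian densities satisfy

$$f_\Gamma\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^Nf_{(1-\varepsilon)\Gamma^0}. \tag{D-2}$$

*Sequential schemes.* We may assume that the scheme uses exactly $N$ distinct sites. Given its randomization, the density of its observations is the product of their successive conditional densities. This is the joint Gaussian density evaluated with the sites actually chosen.

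Since (D-2) holds for all sites, the laws of the observations under $H_A$ and under $(1-\varepsilon)\gamma A$ differ in total variation by at most $1-[(1-\varepsilon)/(1+\varepsilon)]^N$. This is less than $\tau$ for small $b$.

Under $(1-\varepsilon)\gamma A$, each new observation is a linear combination of the earlier ones plus a multiple of a fresh $\mathcal N(0,A)$ vector. The scalar coefficients depend on $\gamma$, $\varepsilon$ and the sites, but not on $A$. The whole scheme can therefore be simulated from $N$ independent $\mathcal N(0,A)$ vectors. ∎
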